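# A Short Proof of the Oracle Property of Quantile Regression in Ultra-high Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized quantile regression is a standard tool for heterogeneous data with many more covariates than observations. Wang, Wu and Li (2012) proved that, for the SCAD and MCP penalties, the oracle estimator is a local minimizer of the penalized objective with probability tending to one, even if the dimension grows exponentially in a power of the sample size. We give a short, self-contained proof of their theorem with no added assumption. It has two ingredients: (1) a single count, the number of errors close to zero, controls how far the scores of all inactive covariates can move near the true parameter; (2) a maximal inequality, proved in a few lines, locates the oracle estimator. The proof uses no covering argument, convex differencing, interpolation property or previously known convergence rate. The only probability bounds quoted are those of Markov and Hoeffding.

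KEY WORDS: MCP, Oracle Property, Penalized Quantile Regression, SCAD, Ultra-high dimensional data

## 1 Introduction

Data sets with far more covariates than observations are now routine, and the covariates that affect the tails of a response may differ from those that affect its center. Quantile regression (Koenker and Bassett, 1978) with a sparsity-inducing penalty is suited to such data. We consider the SCAD penalty of Fan and Li (2001) and the MCP of Zhang (2010). The benchmark for both is the oracle estimator, which is fitted with knowledge of the active covariates.

The theory has been developed along several lines. For example, Belloni and Chernozhukov (2011) obtained error bounds for the $L_1$ penalty; Wang, Wu and Li (2012) showed that the oracle estimator is a local minimizer for SCAD and MCP; Fan, Xue and Zou (2014) showed that the local linear approximation algorithm finds it; Fan, Fan and Barut (2014) studied weighted $L_1$ penalties; Sherwood and Wang (2016) treated partially linear additive models; Tan, Wang and Zhou (2022) analyzed a smoothed loss; and Jacobson, Ham and Sherwood (2026) obtained oracle recovery uniformly over quantile levels.

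Our subject is Theorem 2.4 of Wang, Wu and Li (2012), which requires neither moments of the errors nor continuity of their densities. Its original proof has four components. The first is an optimality condition for differences of convex functions (Tao and An, 1997). The second is the convergence rate of the oracle estimator, for which the reader is referred to the techniques of He and Shao (2000). The third is a count of the observations that the oracle fit interpolates. The fourth and longest is a uniform bound on the scores of the inactive covariates. With $n$ observations and $q$ active covariates, it uses a net of $O(n^{4q})$ balls and two applications of Bernstein's inequality. Later work has kept this machinery: Fan, Xue and Zou (2014) invoke the interpolation property and the same covering lemma, and Sherwood and Wang (2016) combine convex differencing with empirical process bounds.

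Our main observation is that the net is unnecessary. If no fitted value moves by more than $h$ from its true value, then only observations whose errors lie in $[-h,h]$ can have residuals that change sign. There are $O_p(nh)$ of them. This one count bounds the change of every inactive score at every nearby parameter value, so Markov's inequality suffices. The assumptions of the theorem allow $h$ to be larger than the error of the oracle fit and yet smaller than the tuning parameter. Since the score bound then holds on an open set, local minimality follows by comparing objective values directly, which removes the first and third components too. We prove the required localization of the oracle estimator from scratch.

Several devices come from earlier work. Comparing the objective at a point with its value when the inactive coordinates are set to zero follows Fan and Li (2001, Lemma 1). The integral form of the loss is that of Knight (1998). Localization by convexity, and the bounding of a sign change by the indicator of a small error, are classical; see Pollard (1991). Our Lemma A.1 is known up to a constant factor, by symmetrization and the contraction principle (Ledoux and Talagrand, 1991), a route that Belloni and Chernozhukov (2011) used for quantile regression. We prove it directly. The proof replaces one summand at a time, as in Meir and Zhang (2003), and its centering point is modeled on the minimax forecaster of Cesa-Bianchi et al. (1997); see also Cesa-Bianchi and Shamir (2011).

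Section 2 gives the model, a local optimality condition, two probability bounds and the theorem. Section 3 discusses an extension. The Appendix contains all proofs.

## 2 Nonconvex Penalized Quantile Regression

### 2.1 The Methodology

We work in the fixed design setting of Wang, Wu and Li (2012). The observations are

$$Y_i=\mathbf x_i^T\boldsymbol\beta_0+\epsilon_i,\qquad i=1,\ldots,n,$$

where $\mathbf x_i=(1,x_{i1},\ldots,x_{ip})^T$. The errors are independent, and their distribution functions satisfy $F_i(0)=\tau$ for a given $\tau\in(0,1)$. The active covariates are numbered $1,\ldots,q$, so that $\boldsymbol\beta_0=(\boldsymbol\beta_{01}^T,\mathbf 0^T)^T$ with $\boldsymbol\beta_{01}=(\beta_{00},\ldots,\beta_{0q})^T$. Both $p$ and $q$ may depend on $n$. We split $\mathbf x_i^T=(\mathbf z_i^T,\mathbf w_i^T)$ accordingly, and split a general parameter into $\mathbf b=(b_0,\ldots,b_q)^T$ and $\boldsymbol\gamma=(\gamma_{q+1},\ldots,\gamma_p)^T$.

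With $\rho_\tau(y)=y\{\tau-I(y<0)\}$, the loss and the penalized objective are

$$L(\mathbf b,\boldsymbol\gamma)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-\mathbf z_i^T\mathbf b-\mathbf w_i^T\boldsymbol\gamma),$$

$$Q(\mathbf b,\boldsymbol\gamma)=L(\mathbf b,\boldsymbol\gamma)+\sum_{j=1}^q p_\lambda(|b_j|)+\sum_{j=q+1}^p p_\lambda(|\gamma_j|).$$

An oracle estimator is $\widehat{\boldsymbol\beta}=(\widehat{\boldsymbol\beta}_1^T,\mathbf 0^T)^T$, where $\widehat{\boldsymbol\beta}_1$ is any minimizer of $L(\cdot,\mathbf 0)$. We do not assume that it is unique.

Both penalties have $p_\lambda(0)=0$. For SCAD, $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ with a fixed $a>2$. For MCP, $p_\lambda'(t)=(\lambda-t/a)_+$ with a fixed $a>1$. In both cases,

$$p_\lambda(t)\ge\lambda t/2\ \text{ for }0\le t\le\lambda,\qquad p_\lambda\text{ is constant on }[a\lambda,\infty).\tag{1}$$

### 2.2 A Sufficient Local Optimality Condition

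For all real $y$ and $t$,

$$\rho_\tau(y-t)-\rho_\tau(y)=\int_0^t\{I(y\le v)-\tau\}\,dv\ \ge\ t\{I(y\le0)-\tau\}.\tag{2}$$

The identity follows by differentiating in $t$, and the inequality holds because the integrand is nondecreasing. Define the scores of the inactive covariates by

$$s_j(\mathbf b)=\frac1n\sum_{i=1}^n x_{ij}\{I(Y_i\le\mathbf z_i^T\mathbf b)-\tau\},\qquad j=q+1,\ldots,p.$$

**Lemma 2.1** *Let $U\subset\mathbb R^{q+1}$ be an open set containing $\widehat{\boldsymbol\beta}_1$. Suppose that every $\mathbf b\in U$ satisfies $|b_j|\ge a\lambda$ for $1\le j\le q$ and $|s_j(\mathbf b)|\le\lambda/2$ for $j>q$. Then $\widehat{\boldsymbol\beta}$ is a local minimizer of $Q$.*

### 2.3 Asymptotic Properties

Let $K=\max_i\|\mathbf z_i\|$, where $\|\cdot\|$ is the Euclidean norm. Because of the intercept, $K\ge1$. In the following conditions, $M_1,\ldots,M_4,m_1,m_2$ and $\eta$ are positive constants that do not depend on $n$.

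(C1) (Design) $|x_{ij}|\le M_1$ for all $i$ and all $j>q$.

(C2) (True model) The eigenvalues of $n^{-1}\sum_i\mathbf z_i\mathbf z_i^T$ lie in $[M_2,M_3]$, and $K=O(\sqrt q)$.

(C3) (Errors) Each $\epsilon_i$ has a density $f_i$ with $m_1\le f_i\le m_2$ on $[-\eta,\eta]$.

(C4) (Model size) $q=O(n^{c_1})$, where $0\le c_1<1/2$.

(C5) (Smallest signal) $\min_{1\le j\le q}|\beta_{0j}|\ge M_4n^{-(1-c_2)/2}$, where $2c_1<c_2\le1$.

These are the conditions of Wang, Wu and Li (2012) with three requirements omitted: a separate bound on the norms of the active columns, general position of the data, and the presence of a continuous covariate. They write $K=O_p(\sqrt q)$, which for a fixed design means $K=O(\sqrt q)$. This bound forces $q\ge1$ for large $n$.

We apply Lemma 2.1 to the ball

$$U_h=\{\mathbf b:\|\mathbf b-\boldsymbol\beta_{01}\|<h/K\},$$

on which every fitted value is within $h$ of its true value. The next two lemmas are finite-sample bounds for the active and the inactive coordinates.

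**Lemma 2.2** *Assume (C2) and (C3), and let $0<h\le\eta$. Then all minimizers of $L(\cdot,\mathbf 0)$ lie in $U_h$, except on an event of probability at most*

$$\frac{2K^2}{m_1M_2\,h\sqrt n}.\tag{3}$$

**Lemma 2.3** *Assume (C1) and (C3), and let $0<h\le\eta$. Then $|s_j(\mathbf b)|\le\lambda/2$ for all $\mathbf b\in U_h$ and all $j>q$, except on an event of probability at most*

$$\frac{8M_1m_2\,h}{\lambda}+2p\exp\Big(-\frac{n\lambda^2}{8M_1^2}\Big).\tag{4}$$

The first bound asks for $h\gg q/\sqrt n$ and the second for $h\ll\lambda$. The hypothesis $n^{-1/2}q=o(\lambda)$ below makes these compatible.

**Theorem 2.4** (Wang, Wu and Li, 2012) *Assume (C1)–(C5), and suppose that*

$$\lambda=o(n^{-(1-c_2)/2}),\qquad n^{-1/2}q=o(\lambda),\qquad\log p=o(n\lambda^2).$$

*For SCAD or MCP, write $\mathcal B_n(\lambda)$ for the set of local minimizers of $Q$. Then $P(\widehat{\boldsymbol\beta}\in\mathcal B_n(\lambda))\to1$ as $n\to\infty$.*

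REMARK. The proof covers all choices of the oracle estimator simultaneously. It also covers a random design for which the conditions hold given the covariates and $K=O_p(\sqrt q)$. In that case (3) and (4) bound conditional probabilities and tend to zero in probability, so bounded convergence gives the same conclusion.

## 3 Discussions

In the proof of Theorem 2.4, the ambient dimension $p$ enters only through one union bound, taken at the true parameter. Uniformity over the parameter comes from counting the errors in a band of common width. Giving each observation its own width weakens the requirement $q/\sqrt n=o(\lambda)$ to $\sqrt{q/n}=o(\lambda)$. We record this extension, which is not needed for the theorem.

**Proposition 3.1** *Assume (C1)–(C3). If $q=o(\sqrt n)$, $q+\log p=o(n\lambda^2)$ and $\min_{1\le j\le q}|\beta_{0j}|\ge(a+1)\lambda$, then $P(\widehat{\boldsymbol\beta}\in\mathcal B_n(\lambda))\to1$.*

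Like the original theorem, these results do not say which local minimizer an algorithm will return. For that question, see Fan, Xue and Zou (2014).

## Appendix: Technical Proofs

We use the inequality of Hoeffding (1963) in the following form. If $V_1,\ldots,V_n$ are independent with mean zero, and each takes values in an interval of length at most $M$, then $P(|n^{-1}\sum_iV_i|>t)\le2\exp(-2nt^2/M^2)$ for all $t>0$.

**Proof of Lemma 2.1.** The points $(\mathbf b,\boldsymbol\gamma)$ with $\mathbf b\in U$ and all $|\gamma_j|<\lambda$ form a neighborhood of $\widehat{\boldsymbol\beta}$. By (1), the penalty on the active coordinates is constant there. Apply (2) with $y=Y_i-\mathbf z_i^T\mathbf b$ and $t=\mathbf w_i^T\boldsymbol\gamma$, and average over $i$. Together with (1), this gives

$$Q(\mathbf b,\boldsymbol\gamma)-Q(\widehat{\boldsymbol\beta}_1,\mathbf 0)\ \ge\ \big\{L(\mathbf b,\mathbf 0)-L(\widehat{\boldsymbol\beta}_1,\mathbf 0)\big\}+\sum_{j>q}\Big\{s_j(\mathbf b)\gamma_j+\frac\lambda2|\gamma_j|\Big\}.$$

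Every term in braces is nonnegative. □

For Lemma 2.2 we first prove a maximal inequality.

**Lemma A.1** *Let $\xi_1,\ldots,\xi_n$ be independent random functions on $\mathbb R$ such that $E\xi_i(t)=0$ and $|\xi_i(t)-\xi_i(t')|\le|t-t'|$ for all $t,t'$. Then, for every $r>0$,*

$$E\sup_{\|\mathbf u\|\le r}\sum_{i=1}^n\xi_i(\mathbf z_i^T\mathbf u)\le rK\sqrt n.$$

**Proof.** All suprema are over $\|\mathbf u\|\le r$. They are measurable and integrable by the Lipschitz condition. Let $\sigma_1,\ldots,\sigma_n$ be independent uniform random signs, independent of the $\xi_i$. For $k=1,\ldots,n$ in turn, replace the summand $\xi_k(\mathbf z_k^T\mathbf u)$ by $\sigma_k\mathbf z_k^T\mathbf u$. We show that no replacement decreases the expected supremum.

At step $k$, condition on the other $n-1$ summands and call their sum $G(\mathbf u)$. Put

$$A_\pm=\sup_{\mathbf u}\{G(\mathbf u)\pm\mathbf z_k^T\mathbf u\},\qquad t_0=\frac{A_+-A_-}2.$$

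Since $A_+-t_0=A_-+t_0=(A_++A_-)/2$, every $\mathbf u$ in the ball satisfies

$$G(\mathbf u)+\xi_k(\mathbf z_k^T\mathbf u)\ \le\ G(\mathbf u)+|\mathbf z_k^T\mathbf u-t_0|+\xi_k(t_0)\ \le\ \frac{A_++A_-}2+\xi_k(t_0).$$

The conditioning fixes $t_0$, so $\xi_k(t_0)$ has conditional mean zero. Hence the conditional expected supremum is at most $(A_++A_-)/2$ before the replacement. After the replacement it equals $(A_++A_-)/2$.

When all $n$ summands have been replaced, the expected supremum is

$$rE\Big\|\sum_i\sigma_i\mathbf z_i\Big\|\le r\Big(\sum_i\|\mathbf z_i\|^2\Big)^{1/2}\le rK\sqrt n.\qquad\square$$

**Proof of Lemma 2.2.** Let $r=h/K$. The functions $\xi_i(t)=\int_0^t\{F_i(v)-I(\epsilon_i\le v)\}\,dv$ satisfy the assumptions of Lemma A.1. Let $W$ be the supremum in that lemma; taking $\mathbf u=\mathbf 0$ shows that $W\ge0$. By (2) and (C3), for $|t|\le\eta$,

$$\rho_\tau(\epsilon_i-t)-\rho_\tau(\epsilon_i)=\int_0^t\{F_i(v)-F_i(0)\}\,dv-\xi_i(t)\ \ge\ \frac{m_1t^2}2-\xi_i(t).$$

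If $\|\mathbf u\|=r$, then $|\mathbf z_i^T\mathbf u|\le h\le\eta$ for all $i$. Summing over $i$ with $t=\mathbf z_i^T\mathbf u$ and using (C2), we get

$$n\{L(\boldsymbol\beta_{01}+\mathbf u,\mathbf 0)-L(\boldsymbol\beta_{01},\mathbf 0)\}\ \ge\ m_1M_2nr^2/2-W.$$

By Markov's inequality and Lemma A.1,

$$P(W\ge m_1M_2nr^2/2)\le\frac{2K}{m_1M_2\,r\sqrt n},$$

which equals (3). Outside this event, the convex function $L(\cdot,\mathbf 0)$ is strictly larger on the whole boundary of $U_h$ than at the center. It therefore has no minimizer outside $U_h$. □

**Proof of Lemma 2.3.** Let $N=\sum_iI(|\epsilon_i|\le h)$. For $\mathbf b\in U_h$ we have $|\mathbf z_i^T(\mathbf b-\boldsymbol\beta_{01})|\le h$, so $I(Y_i\le\mathbf z_i^T\mathbf b)=I(\epsilon_i\le0)$ whenever $|\epsilon_i|>h$. Thus, by (C1),

$$|s_j(\mathbf b)|\le|s_j(\boldsymbol\beta_{01})|+M_1N/n\qquad\text{for all }\mathbf b\in U_h\text{ and }j>q.\tag{5}$$

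By (C3), $EN\le2m_2nh$, and Markov's inequality gives $P(M_1N/n>\lambda/4)\le8M_1m_2h/\lambda$. Next, $s_j(\boldsymbol\beta_{01})$ is the average of the independent variables $x_{ij}\{I(\epsilon_i\le0)-\tau\}$. Each has mean zero and lies in an interval of length at most $M_1$. Hoeffding's inequality and a union bound give

$$P\Big(\max_{j>q}|s_j(\boldsymbol\beta_{01})|>\lambda/4\Big)\le2p\exp\{-n\lambda^2/(8M_1^2)\}.\tag{6}$$

Outside these two events, the right side of (5) is at most $\lambda/2$. □

**Proof of Theorem 2.4.** Take $h=(\lambda q/\sqrt n)^{1/2}$, so that $q/\sqrt n=o(h)$ and $h=o(\lambda)$. Since $c_2\le1$, we have $\lambda\to0$, and so $h\le\eta$ for large $n$. The bound (3) tends to zero because $K^2=O(q)$. The bound (4) tends to zero because $h=o(\lambda)$, $\log p=o(n\lambda^2)$ and $n\lambda^2\ge(\lambda\sqrt n/q)^2\to\infty$. Finally, for large $n$, (C5) and $\lambda=o(n^{-(1-c_2)/2})$ give

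$$|b_j|\ge M_4n^{-(1-c_2)/2}-h\ge a\lambda\qquad\text{for all }\mathbf b\in U_h\text{ and }1\le j\le q.$$

By Lemmas 2.2 and 2.3, the hypotheses of Lemma 2.1 therefore hold for $U=U_h$ with probability tending to one. □

**Proof of Proposition 3.1.** The assumptions give $K/\sqrt n=o(\min\{\lambda,1/K\})$. Choose $r$ with $K/\sqrt n=o(r)$ and $r=o(\min\{\lambda,1/K\})$, and put $h=Kr$. Then $h\to0$, the bounds (3) and (6) tend to zero, and for large $n$ we have $|b_j|\ge a\lambda$ on $U_h$ for $1\le j\le q$.

Let $g_i(t)=\int_0^{r+|t|}I(|\epsilon_i|\le v)\,dv$. Since

$$|I(\epsilon_i\le t)-I(\epsilon_i\le0)|\le I(|\epsilon_i|\le|t|)\le g_i(t)/r,$$

inequality (5) holds with $N$ replaced by $N^*=r^{-1}\sup_{\|\mathbf u\|\le r}\sum_ig_i(\mathbf z_i^T\mathbf u)$. For $|t|\le h$ and large $n$, (C3) gives $Eg_i(t)\le m_2(r+|t|)^2\le2m_2(r^2+t^2)$. The functions $g_i-Eg_i$ satisfy the assumptions of Lemma A.1, so by (C2),

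$$EN^*\le2m_2(1+M_3)nr+K\sqrt n=o(n\lambda).$$

Markov's inequality gives $P(M_1N^*/n>\lambda/4)\to0$, and Lemma 2.1 applies as before. □
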